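# Two-Path Subsets: A Short Proof of Efficient Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

Ball, Hagstrom, and Provan showed that two weighted counting problems from performability analysis can be solved in polynomial time. The first concerns the arc-sets of an acyclic graph that are covered by two source-sink paths. The second concerns the arc-sets of a source-sink planar $k$-flow graph that are covered by two arc-disjoint source-sink paths. We give short proofs of both results by deciding the arcs one at a time in topological order. The effect of all earlier decisions is described by three nodes in the first problem and by two intervals of integers in the second. The first running time improves from $O(|V|^4|E|)$ to $O(|V|^3|E|)$. The second becomes $O(k^2|E|^2)$, which improves $O(|V|^5)$ to $O(|V|^4)$ for graphs without parallel arcs.

**AMS Subject Classification:** 90B25

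**Keywords:** enumeration, path covers, performability, flow, PERT, planar graph

## 1 Introduction

A network with a little spare capacity, or a project with a little spare time, can absorb a few failures wherever they occur. It may absorb many more if they fall in favorable places. To find its reliability one must add up the probabilities of all the tolerable failure sets. Ball, Hagstrom, and Provan [1, 2] studied two problems of this kind. In both, $G=(V,E,s,t)$ is a directed graph with source $s$ and sink $t$, and each arc $e$ operates independently with probability $p_e>0$.

**THRESHOLD FLOW PROBLEM**

**Given:** $G$, $\boldsymbol p$, and a demand $f$.

**Stochastic model:** Operating arcs have capacity 1 and failed arcs have capacity 0.

**To find:** The probability $RF(G,\boldsymbol p,f)$ that $f$ units can be sent from $s$ to $t$.

**THRESHOLD PROJECT SCHEDULING PROBLEM**

**Given:** An acyclic $G$, $\boldsymbol p$, task times $\boldsymbol a$, and a deadline $d$.

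**Stochastic model:** Arc $e$ has length $a_e$ if it operates and $a_e+1$ if it fails.

**To find:** The probability $RP(G,\boldsymbol a,\boldsymbol p,d)$ that no $(s,t)$-path is longer than $d$.

For source-sink planar systems designed minimally to survive any two failures, these problems reduce to finding the total weight of one of two collections:

1. $\mathcal C(G,s,t)$, the arc-sets covered by two $(s,t)$-paths;
2. $\mathcal D(G,s,t)$, the arc-sets covered by two arc-disjoint $(s,t)$-paths.

The difficulty is that a set may have many covering pairs but must be counted only once.

The one-path problem was solved in [1]; see also Dyer and Müller [5] on counting chains. The main result of [2] is that the first collection can be weighed in $O(|V|^4|E|)$ time when $G$ is acyclic, and the second in $O(|V|^5)$ time when $G$ is a source-sink planar $k$-flow graph (Theorems 3.7, 3.9, and 4.6 there). That proof, the only earlier one known to us, jumps from the highest failed arcs to the next highest. In the disjoint case it must therefore describe how two paths can be routed across an arbitrarily large part of the graph. It does so by constructing extremal paths and analyzing eight configurations of them.

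We reprove both parts, with better bounds, by advancing one arc or one node at a time. The routing question then concerns a single node and becomes an elementary fact about three intervals of integers. No result of [2] is used.

The insight that intervals govern the planar problem is due to [2, Proposition 4.5]. A related interval property appears in recent work on disjoint shortest paths [8]. Our general scheme is standard: it combines conditioning on one arc with the subset construction of Rabin and Scott [6], as in the frontier computations of Sekine, Imai, and Tani [7]. Transversals of intervals, which serve as our states in the planar problem, are familiar from lattice path matroids [3]. The contribution here is to exhibit two small families of states that are closed under every step.

Section 2 supplies the background. Sections 3 and 4 treat the two collections, and Section 5 returns to the threshold problems.

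## 2 Background Material

### 2.1 Graph Preliminaries

All graphs from now on are acyclic, with $s\ne t$. Paths are directed, and *disjoint* means arc-disjoint. We write $S+e$ and $S-e$ for adding and removing an element. An *interval* is a possibly empty set of consecutive integers in $[k]=\{1,\dots,k\}$.

As in [2], arithmetic operations have unit cost. Parallel arcs are allowed, except that bounds stated in $|V|$ alone exclude them so that planarity gives $|E|=O(|V|)$.

**Definition.** $G$ is *source-sink planar* if $s$ is its only node of indegree 0, $t$ is its only node of outdegree 0, and it can be drawn in the plane with both on the outer face. Such a graph is a *$k$-flow graph* if $k$ arcs leave $s$, $k$ arcs enter $t$, and indegree equals outdegree at every other node.

We use one standard fact about drawings [4]. Every acyclic source-sink planar graph has an *upward drawing*, that is, a plane drawing in which each arc is a polygonal curve of strictly increasing height, and one can be found in linear time. Parallel arcs can be subdivided for this purpose.

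**Lemma 2.1** *The arcs of a source-sink planar $k$-flow graph can be partitioned, in $O(|E|\log|E|)$ time, into $(s,t)$-paths $T_1,\dots,T_k$ such that*
$$W_v=\{i: v\text{ lies on }T_i\}$$
*is an interval for every node $v$.*

**Proof:** Move a horizontal line from $s$ to $t$ through an upward drawing, numbering the arcs it meets from left to right. Initially these are the $k$ arcs leaving $s$. Since arcs do not cross, the list changes only when the line passes a node $v\ne s,t$. The arcs entering $v$ are consecutive in the list, because an arc caught between two of them must also end at $v$. They are replaced by the arcs leaving $v$. These are equally many, so no other arc changes its number.

Each arc thus has a fixed number, the arcs numbered $i$ form an $(s,t)$-path $T_i$, and $W_v$ is the block of numbers at $v$. To compute the numbers, start with $W_s=[k]$, take the nodes in topological order, and assign $W_v$ to the arcs leaving $v$, sorted from left to right. ∎

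We call $T_i$ *track $i$*.

### 2.2 The Failure-Odds Norm

Put $w_e=(1-p_e)/p_e$. Following [2], the *failure-odds norm* of a collection $\mathcal A$ of arc-sets is
$$\|\mathcal A\|=\sum_{S\in\mathcal A}\ \prod_{e\in S}w_e .$$
The counting arguments below hold for arbitrary weights $w_e$. Write $e\cdot\mathcal B=\{S+e:S\in\mathcal B\}$. If no member of $\mathcal A$ or $\mathcal B$ contains $e$, then
$$\|\mathcal A\cup e\cdot\mathcal B\|=\|\mathcal A\|+w_e\|\mathcal B\|. \tag{1}$$

Both recursions keep two sets $I$ and $J$, which list the options of the two paths. When one of the paths must take an option $x\in I\cup J$, the options of the other form the *partner set*
$$K(x,I,J)=\begin{cases}J&\text{if }x\in I\setminus J,\\ I&\text{if }x\in J\setminus I,\\ I\cup J&\text{if }x\in I\cap J.\end{cases}$$
The third case merges the two ways of covering $x$, and so prevents double counting.

## 3 The Two-Path Problem

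In this section $G$ is any acyclic graph. If it has no $(s,t)$-path, the answer is 0. Otherwise delete all nodes and arcs that lie on no such path. This leaves $\mathcal C(G,s,t)$ unchanged.

### 3.1 Recursion

For a node $v$, let $U_v$ be the set of arcs whose tails are reachable from $v$, where $v$ is reachable from itself. Thus $U_s=E$. Partially order the arcs by writing $e\prec f$ when $f\in U_v$ for the head $v$ of $e$. The subsets of $(s,t)$-paths are exactly the chains of this order, including the empty chain. Each $U_v$ is an *upper set*: if it contains $e$ and $e\prec f$, then it contains $f$.

Number the arcs $e_1,\dots,e_m$ consistently with $\prec$. For upper sets $I$ and $J$, define
$$\mathcal C_q(I,J)=\{S\subseteq\{e_q,\dots,e_m\}: S\text{ splits into a chain in }I\text{ and a chain in }J\}.$$
Then $\mathcal C_1(U_s,U_s)=\mathcal C(G,s,t)$ and $\mathcal C_{m+1}(I,J)=\{\emptyset\}$.

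**Proposition 3.1** *Let $I$ and $J$ be upper sets, and let $e=e_q$ have head $v$. Then*
$$\mathcal C_q(I,J)=\mathcal C_{q+1}(I,J)\ \cup\ e\cdot\mathcal C_{q+1}\bigl(U_v,K(e,I,J)\bigr), \tag{2}$$
*where the second term is omitted if $e\notin I\cup J$.*

**Proof:** The first term consists of the members that avoid $e$. If $e\notin I\cup J$ there are no others, so let $e\in I\cup J$ and $S\subseteq\{e_{q+1},\dots,e_m\}$.

A chain in $S+e$ that contains $e$ must begin with $e$. Hence $S+e\in\mathcal C_q(I,J)$ if and only if $S$ splits into a chain in $U_v$ and a chain $Y$ satisfying
$$(e\in I\text{ and }Y\subseteq J)\quad\text{or}\quad(e\in J\text{ and }Y\subseteq I).$$
This condition is equivalent to $Y\subseteq K(e,I,J)$. The only case to check is $e\in I\cap J$, and a nonempty chain in $I\cup J$ lies wholly in whichever of these upper sets contains its first arc. ∎

### 3.2 An Efficient Implementation

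**Theorem 3.2** *If $G$ is acyclic, then $\|\mathcal C(G,s,t)\|$ can be computed in $O(|V|^3|E|)$ time.*

**Proof:** Call a triple of nodes $(a,b,c)$ *admissible* if $b=c$, or if $a$ is reachable from $b$ or $c$. Let it represent the pair $I=U_a$, $J=U_b\cup U_c$. For an admissible triple, $b\ne c$ implies $I\subseteq J$. The new pair in Equation 2 is therefore represented as follows.

| Case | $K(e,I,J)$ | New triple |
|---|---|---|
| $e\in J\setminus I$ | $U_a$ | $(v,a,a)$ |
| $e\in I\setminus J$, which forces $b=c$ | $U_b$ | $(v,b,b)$ |
| $e\in I\cap J$ and $b=c$ | $U_a\cup U_b$ | $(v,a,b)$ |
| $e\in I\cap J$ and $b\ne c$ | $U_b\cup U_c$ | $(v,b,c)$ |

All four new triples are admissible. For the last two this holds because $e\in K(e,I,J)$ and $v$ is the head of $e$.

Compute reachability in $O(|V||E|)$ time. Then, for $q=m,\dots,1$, tabulate $\|\mathcal C_q(I,J)\|$ over all admissible triples. By Equations 1 and 2, each of the at most $|V|^3|E|$ entries takes constant time. The answer is the entry for $q=1$ and $(s,s,s)$. ∎

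## 4 The Two-Disjoint-Path Problem

In this section $G$ is a source-sink planar $k$-flow graph, with tracks as in Lemma 2.1.

### 4.1 Recursion

List the nodes other than $t$ in topological order, and insert after each node the arcs leaving it. Call the resulting sequence $z_1,\dots,z_N$. Then $z_1=s$ and $N\le 2|E|$.

A *position* is an unordered pair of distinct tracks, each holding a token. A *run from step $q$* starts in some position and processes $z_q,\dots,z_N$ in turn.

- At a node $v$, it makes a *move within $W_v$*: tokens in $W_v$ may go anywhere in $W_v$, tokens outside $W_v$ stay, and the two must end on distinct tracks.
- At an arc $e$, both tokens stay. The run *visits* $e$ if the track of $e$ holds a token.

**Lemma 4.1** *The arc-sets visited by runs from step 1 are exactly the unions of two disjoint $(s,t)$-paths.*

**Proof:** Once $s$ has been processed, each track has exactly one arc from a processed node to an unprocessed node. Regard a token on that track as sitting on that arc. The move at $s$ puts the tokens on any two arcs leaving $s$. At a later node $v$, the tokens in $W_v$ are those sitting on arcs into $v$, and the move puts them on any distinct arcs leaving $v$. In each case the chosen arcs are precisely the ones visited before the next node. Thus the tokens trace two disjoint $(s,t)$-paths, and they can trace any such pair. ∎

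For intervals $I$ and $J$, consider the set of positions
$$\langle I,J\rangle=\bigl\{\{i,j\}: i\in I,\ j\in J,\ i\ne j\bigr\}.$$
Sets of this form are preserved both by requiring a token on a given track and by making a move.

**Lemma 4.2** *Let $I$, $J$, and $W$ be intervals.*

*(1) If $x\in I\cup J$, then $K(x,I,J)$ is an interval, and the positions in $\langle I,J\rangle$ that contain $x$ form the set $\langle\{x\},K(x,I,J)\rangle$.*

*(2) The positions obtainable from $\langle I,J\rangle$ by a move within $W$ form a set $\langle I',J'\rangle$, where $I'$ and $J'$ are intervals computable in constant time.*

**Proof:** (1) For $y\ne x$, we have $\{x,y\}\in\langle I,J\rangle$ exactly when $x\in I$ and $y\in J$, or $x\in J$ and $y\in I$. This says that $y\in K(x,I,J)$. The union $I\cup J$ is taken only when both intervals contain $x$, and it is then an interval.

(2) If $|W|\le1$ nothing can move, so assume $|W|\ge2$. We first arrange that
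$$I\cap W\text{ and }J\cap W\text{ are not the same one-element set.} \tag{$*$}$$
Suppose both equal $\{x\}$. One of $x-1$ and $x+1$ lies in $W$, and hence in neither $I$ nor $J$. So $I$ and $J$ end at $x$ on the same side and are nested, say $I\subseteq J$. Replace $J$ by the interval $J-x$. No position is lost, since $\{i,x\}$ with $i\in I-x$ also arises from $x\in I$ and $i\in J-x$. Now $(*)$ holds.

Put $I'=I\cup W$ if $I$ meets $W$, and $I'=I$ otherwise. Define $J'$ likewise. These are intervals, and every move within $W$ takes $\langle I,J\rangle$ into $\langle I',J'\rangle$.

Conversely, let $i'\in I'$ and $j'\in J'$ be distinct. If $i'\notin W$, take $i=i'\in I$. If $i'\in W$, then $I$ meets $W$, and we take $i\in I\cap W$. Choose $j\in J$ in the same way. The two choices can coincide only if both are made in $W$, and then $(*)$ allows us to make them distinct. Thus $\{i,j\}\in\langle I,J\rangle$, and a move within $W$ takes it to $\{i',j'\}$. ∎

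Let $\mathcal D_q(I,J)$ be the collection of arc-sets $S$ such that some run from step $q$, starting in $\langle I,J\rangle$, visits every arc of $S$. Lemma 4.1 gives
$$\mathcal D_1([k],[k])=\mathcal D(G,s,t).$$
At the other end, $\mathcal D_{N+1}(I,J)$ is $\{\emptyset\}$ if $\langle I,J\rangle$ is nonempty, and is empty otherwise.

**Proposition 4.3** *Let $I$ and $J$ be intervals. If $z_q$ is a node $v$, and $I',J'$ are given by Lemma 4.2(2) with $W=W_v$, then*
$$\mathcal D_q(I,J)=\mathcal D_{q+1}(I',J'). \tag{3}$$
*If $z_q$ is an arc $e$ on track $x$, then*
$$\mathcal D_q(I,J)=\mathcal D_{q+1}(I,J)\ \cup\ e\cdot\mathcal D_{q+1}\bigl(\{x\},K(x,I,J)\bigr), \tag{4}$$
*where the second term is omitted if $x\notin I\cup J$.*

**Proof:** A node step makes a move and visits nothing, so Equation 3 follows from Lemma 4.2(2). An arc step leaves the position unchanged, so the members avoiding $e$ form $\mathcal D_{q+1}(I,J)$. A run visits $e$ exactly when its position contains $x$, so Lemma 4.2(1) gives the members containing $e$. ∎

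### 4.2 An Efficient Implementation

There are $O(k^4)$ pairs of intervals. Tabulating all the norms by Equations 1, 3, and 4 therefore takes $O(k^4|E|)$ time. Since $k\le|E|$, this already proves the $O(|V|^5)$ bound of [2]. To improve it, we store only the values that can occur as second terms in Equation 4, as shown in Table 1.

**Table 1: Interval Algorithm**

**Given:** A source-sink planar $k$-flow graph $G$ with arc weights $w_e$.

**Output:** $\|\mathcal D(G,s,t)\|$.

**Procedure:**

```
Compute the tracks and the sequence z_1, ..., z_N.
For each arc e = z_q, in decreasing order of q, and each interval L do
    X[e, L] := Evaluate(q+1, {track of e}, L).
Return Evaluate(1, [k], [k]).

Evaluate(q, I, J):
    total := 0
    for z = z_q, ..., z_N do
        if z is a node then
            (I, J) := (I', J') from Lemma 4.2(2) with W = W_z
        else if the track x of z lies in I ∪ J then
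            total := total + w_z * X[z, K(x, I, J)]
    if <I, J> is nonempty then total := total + 1
    return total
```

**Theorem 4.4** *If $G$ is a source-sink planar $k$-flow graph, then the Interval Algorithm computes $\|\mathcal D(G,s,t)\|$ in $O(k^2|E|^2)$ time. Without parallel arcs this is $O(|V|^4)$.*

**Proof:** `Evaluate` expands Equations 3 and 4 along their first terms and looks up the norms of their second terms. The entry for an arc depends only on entries for later arcs. By Equation 1 and downward induction on $q$, each call therefore returns $\|\mathcal D_q(I,J)\|$. There are $O(k^2|E|)$ calls, and each takes $O(|E|)$ time. ∎

## 5 Summary and Further Challenges

### 5.1 Computational Complexity

Theorems 3.2 and 4.4 recover the counting results of [2] under the same hypotheses. In the following comparison the planar graphs have no parallel arcs.

| Collection | Graph | Bound in [2] | Bound here |
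|---|---|---|---|
| $\mathcal C(G,s,t)$ | acyclic | $O(\lvert V\rvert^4\lvert E\rvert)$ | $O(\lvert V\rvert^3\lvert E\rvert)$ |
| $\mathcal C(G,s,t)$ | acyclic, source-sink planar | $O(\lvert V\rvert^5)$ | $O(\lvert V\rvert^4)$ |
| $\mathcal D(G,s,t)$ | source-sink planar $k$-flow | $O(\lvert V\rvert^5)$ | $O(\lvert V\rvert^4)$ |

Both recursions rely on the fact that, once one path is committed to an arc, only one other path remains, so its alternatives can be merged by a union. The problems for three or more paths, posed in [2], are not treated here.

### 5.2 Application to Performability Analysis

The threshold problems follow from the same reductions that are used in [2], namely Theorems 2.5 and 3.6 of [1]. Let $G$ be acyclic and source-sink planar. If $G$ is an $(f+2)$-flow graph, then
$$RF(G,\boldsymbol p,f)=\|\mathcal D(G,s,t)\|\prod_{e\in E}p_e .$$
If every $(s,t)$-path of $G$ has total task time $d-2$, then
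$$RP(G,\boldsymbol a,\boldsymbol p,d)=\|\mathcal C(G^D,s^*,t^*)\|\prod_{e\in E}p_e .$$
Here $G^D$ is the $(s,t)$-dual of $G$. It is an acyclic source-sink planar graph with terminals $s^*$ and $t^*$, and it has one arc, with the same probability, for each arc of $G$.

Under these respective hypotheses, Theorems 4.4 and 3.2 compute the two reliabilities in $O(|E|^4)$ time. This is $O(|V|^4)$ when $G$ has no parallel arcs.
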